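\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathsf{E}}
\renewcommand{\P}{\mathsf{P}}
\newcommand{\Xc}{\mathcal{X}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Mc}{\mathcal{M}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Kc}{\mathcal{K}}
\newcommand{\Tc}{\mathcal{T}}
\newcommand{\Bc}{\mathcal{B}}
\newcommand{\Jc}{\mathcal{J}}
\newcommand{\Yt}{\tilde{Y}}
\newcommand{\yt}{\tilde{y}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\FAR}{\mathsf{FAR}}
\newcommand{\WADD}{\mathsf{WADD}}
\allowdisplaybreaks

\begin{document}
\title{The Speed of Change Detection with Near-Optimal Channel Codes: The Monostatic Case}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
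This paper studies how fast a monostatic transmitter can detect a change in its echo channel when its length-$n$ code is within $n^\lambda$ nats of the normal approximation, $0\le\lambda<1$. The alphabets are finite. The data channel is state independent, with linearly independent rows and positive dispersion, and its capacity-achieving input is informative about every post-change state. False alarms occur at rate $n^{-\beta+o(1)}$ per channel use and with vanishing probability per block. For codes with shared randomness, we prove that the optimal detection speed is a weighted harmonic mean of two KL divergences: that of the capacity-achieving input, with weight $(1-\lambda)/\beta$, and that of the best sensing symbol. The converse covers all feedback codes, including those whose loss is far below $\sqrt n$ nats. Deterministic codes are strictly slower, unless all symbols of the capacity-achieving input are equally informative. Under an explicit single-letter condition we find their optimal speed as well; an exponential average then replaces the average divergence. The condition holds in the binary example of Lim and Seo.
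\end{abstract}

\begin{IEEEkeywords}
Integrated sensing and communication, quickest change detection, channel dispersion, empirical distribution of good codes
\end{IEEEkeywords}

\section{Introduction}

In integrated sensing and communication (ISAC), one waveform both carries a message and probes the environment. Information-theoretic studies of ISAC weigh the data rate against estimation distortion or detection error \cite{AKWC,CWEB}, also at finite block length \cite{NWSP}. Seo and Lim \cite{SL} took the delay of quickest change detection (QCD) as the sensing metric. Lim and Seo \cite{LS} then treated the monostatic model, in which the encoder sees the echo and may adapt to it. They showed that a rate $I(X_s;\Yt_s)$ and a detection speed $D(p^{(s)}\|p^{(0)}|p_{X_s})$ can be attained together for each post-change state $s$. Their converse applies to their own codes only. For a state-independent data channel operated at capacity, the speed they guarantee is the KL divergence averaged over the capacity-achieving input.

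Work on stand-alone QCD suggests that feedback can do more. An observer who controls the input attains the divergence of the best symbol \cite{VFM}. In data-efficient QCD \cite{BV} and its multi-experiment extension \cite{LB}, a costly experiment is used mainly when a change is suspected, and any fixed positive pre-change duty cycle leaves the first-order delay intact. One therefore expects the price of fast detection to be $o(n)$ nats, which a rate cannot record. Finite-horizon QCD \cite{HV} and covert QCD \cite{LoB} impose related restrictions, but involve no message.

We measure this price in nats, relative to the normal approximation of the largest code size \cite{Strassen,PPV}. The main difficulty is the converse. No duty cycle is imposed, so a limit on adaptation has to be deduced from the size of the code alone. The closest tools describe the output statistics of good codes \cite{SV,PV}. The bounds of \cite{PV} have remainders of order at least $\sqrt n$ and require deterministic encoders. An echo-adaptive encoder, however, is stochastic from the receiver's point of view.

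Under the assumptions of Sec.~\ref{sec:problem}, our contributions are the following.
\begin{enumerate}
\item \textbf{Exact region with shared randomness:} Thm.~\ref{thm:rand} gives the optimal detection speeds for every loss exponent $\lambda\in[0,1)$, simultaneously for all post-change states. As $\lambda\to1$ they approach the sensing-only speeds. At $\lambda=0$ and $\beta=1$ they equal the speeds of \cite{LS}, which no code can then exceed.
\item \textbf{A penalty for deterministic codes:} Thm.~\ref{thm:det} shows that the worst case over messages strictly lowers the speed without shared randomness, unless the symbols in use are equally informative. It gives the exact region under a single-letter condition.
\item \textbf{Structure of near-optimal codes:} Thm.~\ref{thm:structure} bounds the randomness of the encoder and the local statistics of its codewords in terms of the loss, also when the loss is much smaller than $\sqrt n$.
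\end{enumerate}

Our strategy borrows probing upon suspicion from \cite{BV,LB} and pilot-based state estimation from \cite{VFM,LS}. The converse uses Lai's change of measure \cite{Lai}, the information-spectrum converse \cite{VH,PPV}, and the robust tests of Le Cam and Birg\'e \cite{LeCam}.

\textit{Notation:} Logarithms are natural, $[1:n]=\{1,\dots,n\}$, $x_a^b=(x_a,\dots,x_b)$ and $x^b=x_1^b$. For an input pmf $P$ and a channel $W$, the output pmf is $PW$. For a function $v$ of the output, $Wv(x)=\sum_{\yt}W(\yt|x)v(\yt)$. Products are written $P^\ell$ and $W^\ell$. The standard normal cdf is $\Phi$, and $H^2(P,Q)=\sum(\sqrt P-\sqrt Q)^2$ is the squared Hellinger distance.

\section{Problem Statement}\label{sec:problem}

\subsection{Channel model}
We use the monostatic model of \cite{LS} with a state-independent data channel. All alphabets are finite. Given the input $X_i=x$, the state $s_i$ and the past, the receiver's output $\Yt_i\sim W(\cdot|x)$ and the echo $Y_i\sim p^{(s_i)}(\cdot|x)$ are independent. The state is $0$ for $i<\nu$, and is a fixed $s$ from a finite set $\Sc\not\ni0$ for $i\ge\nu$. Both $\nu$ and $s$ are unknown. We write $\P_\nu^{(s)}$ for the resulting law, and $\P_\infty$ when there is no change.

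\begin{assumption}\label{as:echo}
For each $x$, the pmfs $p^{(s)}(\cdot|x)$, $s\in\Sc\cup\{0\}$, have the same support. Distinct states have distinct echo channels.
\end{assumption}

\begin{assumption}\label{as:data}
The rows $W(\cdot|x)$ are linearly independent, so the capacity-achieving input $P_*$ is unique. The dispersion $V$ of $W$ is positive. For every $s\in\Sc$, $D(p^{(s)}\|p^{(0)}|P_*)>0$.
\end{assumption}

Both assumptions are in force throughout. We discard unreachable outputs, so that $Q_*=P_*W$ is positive. Let $\imath(x;\yt)=\log(W(\yt|x)/Q_*(\yt))$. Under $W(\cdot|x)$, the mean of $\imath(x;\Yt)$ is at most the capacity $C$, with equality if $P_*(x)>0$. Its variance is denoted by $V_x$, and $V=\sum_xP_*(x)V_x$.

\subsection{Code definition}
A \emph{randomized code} of length $n$ consists of
\begin{itemize}
\item a message $M$, uniform on a finite set $\Mc$,
\item shared random variables $U_1,\dots,U_n$ with finite ranges, independent of each other, of $M$ and of the channel noise,
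\item an encoder $X_i=x_i(M,U^i,Y^{i-1})$ and a decoder $\hat M=\hat m(U^n,\Yt^n)$, and
\item a stopping time $N\in[1:n+1]$ for the filtration $\Fc_i=\sigma(M,U^i,Y^i)$, where $N=n+1$ means that no alarm was raised.
\end{itemize}
The code is \emph{deterministic} if the $U_i$ are constant. This is the class defined in \cite{LS}; such codes may still use the echo arbitrarily.

\subsection{Performance metrics}
Let $P_e^{(n)}$ be the maximum of $\P_\nu^{(s)}(\hat M\ne M)$ over $s\in\Sc$ and $\nu\in[1:n]\cup\{\infty\}$. Fix $\epsilon\in(0,1)$. The \emph{backoff} of a code is
\begin{align*}
G_n=(L_n-\log|\Mc|)^+,\qquad L_n=nC+\sqrt{nV}\,\Phi^{-1}(\epsilon).
\end{align*}
Without sensing, the largest $\log|\Mc|$ at error probability $\epsilon$ is $L_n+O(\log n)$ \cite{Strassen,PPV}. The detection metrics are
\begin{align*}
\FAR(N)&=\frac1n\max_m\P_\infty(N\le n\mid M=m),\\
\WADD(N,s)&=\max_{\nu\in[1:n]}\operatorname{ess\,sup}\E_\nu^{(s)}\big[(N-\nu+1)^+\mid\Fc_{\nu-1}\big].
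\end{align*}
The second is Lorden's delay \cite{Lorden}. As in \cite{LS}, it includes the worst case over messages.

Fix a sequence $\alpha=\alpha_n$ with
\begin{align}
\alpha=n^{-\beta+o(1)},\qquad n\alpha\to0,\label{eq:alpha}
\end{align}
where $\beta\ge1$, and fix $\lambda\in[0,1)$. A nonnegative vector $(\Delta_s)_{s\in\Sc}$ is \emph{achievable} if some sequence of codes satisfies $P_e^{(n)}\le\epsilon$ and $\FAR(N)\le\alpha$ for all large $n$, together with
\begin{align*}
G_n\le n^{\lambda+o(1)},\qquad \liminf_{n\to\infty}\frac{|\log\alpha|}{\WADD(N,s)}\ge\Delta_s\quad\text{for all }s\in\Sc.
\end{align*}
The closures of the achievable sets for the two code classes are $\mathscr R_{\rm rand}(\lambda)$ and $\mathscr R_{\rm det}(\lambda)$.

\begin{remark}
This asymptotic regime differs from that of \cite{LS}, where the constraint is $\E_\infty[N]\ge1/\alpha$ and $n\to\infty$ with $\alpha$ and $\nu$ fixed. There a detector may stop at time $\lceil1/\alpha\rceil$ and leave almost the whole block unmonitored. Under \eqref{eq:alpha}, it has to monitor the whole block.
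\end{remark}

\subsection{Supplementary definitions}
Let $\Lambda_i^{(s)}=\log\big(p^{(s)}(Y_i|X_i)/p^{(0)}(Y_i|X_i)\big)$, which is bounded by Assumption~\ref{as:echo}. Put
\begin{align*}
d_s(x)=D\big(p^{(s)}(\cdot|x)\,\|\,p^{(0)}(\cdot|x)\big),\qquad d_s(x_a^b)=\sum_{i=a}^bd_s(x_i),\qquad D_s^*=\max_xd_s(x).
\end{align*}
For $\kappa\in(0,1]$, define
\begin{align*}
D_s(\kappa)=-\frac1\kappa\log\sum_xP_*(x)e^{-\kappa d_s(x)},\qquad D_s(0)=\sum_xP_*(x)d_s(x).
\end{align*}
These numbers are positive. By Jensen's inequality they decrease in $\kappa$, strictly unless $d_s$ is constant on the support of $P_*$. We call $\kappa\in(0,1]$ \emph{admissible} for $s$ if there is a function $v\ge0$ on the output alphabet of $W$ such that
\begin{align}
Wv=e^{-\kappa d_s},\qquad\sum_{\yt}Q_*(\yt)v(\yt)\log v(\yt)\le0.\label{eq:adm}
\end{align}
Finally, for $\kappa\in[0,1]$, define $\Delta_s(\kappa)$ by
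\begin{align}
\frac1{\Delta_s(\kappa)}=\frac{\theta}{D_s(\kappa)}+\frac{1-\theta}{D_s^*},\qquad\theta=\frac{1-\lambda}{\beta}.\label{eq:speed}
\end{align}

\section{Main Results}\label{sec:main}

The achievability parts of the next two theorems are proved in Sec.~\ref{sec:ach}, and the converse parts in App.~\ref{app:conv}.

\begin{theorem}\label{thm:rand}
Under Assumptions \ref{as:echo} and \ref{as:data} and condition \eqref{eq:alpha}, for every $\epsilon\in(0,1)$ and $\lambda\in[0,1)$,
\begin{align*}
\mathscr R_{\rm rand}(\lambda)=\prod_{s\in\Sc}[0,\Delta_s(0)].
\end{align*}
\end{theorem}

The formula has a simple reading. A backoff of $n^\lambda$ nats pays for about $n^\lambda$ departures from the codeword. The transmitter can therefore react only to events of pre-change probability about $n^{\lambda-1}$. The first $(1-\lambda)\log n$ nats of evidence must come from data symbols, and the rest can come from the best sensing symbol.

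Three cases are worth noting. We take $\beta=1$, for instance $\alpha=1/(n\log n)$.
\begin{itemize}
\item As $\lambda\to1$, the speeds tend to $D_s^*$, while the rate still tends to $C$.
\item For dispersion-achieving codes, that is $G_n=o(\sqrt n)$, the supremum of the speed is the harmonic mean of $D_s(0)$ and $D_s^*$. This follows from the converse at $\lambda=1/2$ and achievability as $\lambda\uparrow1/2$.
\item At $\lambda=0$, the speed is $D_s(0)=D(p^{(s)}\|p^{(0)}|P_*)$. This is the value of \cite[Cor.~1]{LS} at capacity, and here it is an upper bound for all codes.
\end{itemize}

\begin{theorem}\label{thm:det}
Under the hypotheses of Thm.~\ref{thm:rand}, let $\kappa_s$ be admissible for $s$, for each $s\in\Sc$. Then
\begin{align*}
\prod_{s\in\Sc}[0,\Delta_s(1)]\subseteq\mathscr R_{\rm det}(\lambda)\subseteq\prod_{s\in\Sc}[0,\Delta_s(\kappa_s)].
\end{align*}
In particular, the inner bound is the exact region if $1$ is admissible for every $s$.
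\end{theorem}

Every sufficiently small $\kappa$ is admissible. To see this, take a matrix $J$ with $WJ=I$ and set $v=1-J(1-e^{-\kappa d_s})$. Then $Wv=e^{-\kappa d_s}$ and $v=1+O(\kappa D_s^*)$. Since $v\log v\le(v-1)+(v-1)^2$,
\begin{align}
\sum_{\yt}Q_*(\yt)v(\yt)\log v(\yt)\le-\kappa D_s(0)+O\big((\kappa D_s^*)^2\big),\label{eq:smallk}
\end{align}
with constants that depend only on $W$. Hence \emph{deterministic codes are strictly slower than randomized codes for every state $s$ such that $d_s$ is not constant on the support of $P_*$.} The reason is that a near-optimal codebook must contain stretches that are poor for sensing, and the change may occur at the start of one.

\begin{remark}
If $P_*$ has full support, then $D_s(0)\ge D_s^*\min_xP_*(x)$. By \eqref{eq:smallk}, $\kappa=1$ is then admissible whenever $D_s^*$ is below a constant that depends only on $W$. For a fixed echo channel, $\kappa=1$ is also admissible when $W$ is a square matrix close to the identity. Indeed, as $W\to I$, we have $v\to e^{-d_s}$ and $Q_*$ tends to the uniform pmf, so the sum in \eqref{eq:adm} has a negative limit.
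\end{remark}

Both converses rest on the following property of channel codes, proved in App.~\ref{app:structure}.

\begin{theorem}\label{thm:structure}
Let $W$ have linearly independent rows and $V>0$, and let $0<\delta<(1-\lambda)/2$. Consider randomized codes with $\P_\infty(\hat M\ne M)\le\epsilon$ and $G_n\le n^{\lambda+o(1)}$. Let $1\le\ell\le T=O(\log n)$ and $k=\lfloor n/T\rfloor$. Let $\hat\mu$ be the empirical distribution of the $k$ words $X_{(j-1)T+1}^{(j-1)T+\ell}$, $j\in[1:k]$. For each $n$, let $\Kc$ be a closed convex set of pmfs on $\Xc^\ell$ such that
\begin{align}
H^2(\mu W^\ell,Q_*^\ell)\ge n^{\lambda+2\delta-1}\quad\text{for all }\mu\in\Kc.\label{eq:far}
\end{align}
Then, with $\P_\infty$-probability at least $1-\epsilon-o(1)$,
\begin{align}
-\log\P_\infty(X^n\mid M,U^n)\le n^{\lambda+2\delta}\qquad\text{and}\qquad\hat\mu\notin\Kc.\label{eq:regular}
\end{align}
Here $\P_\infty(X^n\mid M,U^n)$ is the conditional pmf evaluated at the transmitted sequence.
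\end{theorem}

\section{Achievability}\label{sec:ach}

We treat both classes together, with $\kappa=0$ for randomized codes and $\kappa=1$ for deterministic codes. Fix $\delta>0$ and set
\begin{gather*}
\ell_s=\left\lceil\frac{(1-\lambda+2\delta)\log n}{D_s(\kappa)}\right\rceil,\qquad
\ell_s'=\left\lceil\frac{(\beta-1+\lambda+\delta)\log n}{D_s^*}\right\rceil,\qquad T_s=\ell_s+\ell_s',\\
\omega=4|\Sc|n^{\lambda-\delta},\qquad B=(2\omega+\log^2n)\sum_s\ell_s,\qquad r=\big\lceil B\max_s\ell_s'\big\rceil,\qquad\eta=\lceil(\log n)^{1/4}\rceil.
\end{gather*}
Note that $r\le n^{\lambda+o(1)}$.

\subsection{Proposed joint communication and QCD strategy}

\noindent\textbf{Codebook generation.} In the randomized case, all symbols $c_i(m)$ are i.i.d.\ $P_*$, and $U_i=(c_i(m))_{m\in\Mc}$. In the deterministic case, we draw the codewords independently from $P_*^n$ conditioned on
\begin{gather}
\sum_{j=1}^{n-\ell_s+1}\exp\big(-d_s(c_j^{j+\ell_s-1})\big)\le4|\Sc|\,n\,e^{-\ell_sD_s(1)}\quad\text{for all }s\in\Sc,\label{eq:good1}\\
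\Big|\sum_{i=1}^nV_{c_i}-nV\Big|\le2\sqrt n\max_xV_x,\label{eq:good2}
\end{gather}
and later fix one codebook. By the Markov and Chebyshev inequalities, each of \eqref{eq:good1} and \eqref{eq:good2} fails with probability at most $1/4$. The conditioning thus at most doubles the probability of any event concerning one codeword.

\noindent\textbf{Two-stage tests.} Write $c^n=c^n(M)$. For every $s\in\Sc$ and $j\in[1:n-T_s+1]$, the transmitter runs a test $(j,s)$. The test \emph{triggers} at time $j+\ell_s-1$ if
\begin{align*}
\sum_{i=j}^{j+\ell_s-1}\Lambda_i^{(s)}\ge a_{j,s}:=
\begin{cases}\ell_sD_s(0)-\delta\log n&\text{(randomized)},\\
d_s(c_j^{j+\ell_s-1})-\delta\log n&\text{(deterministic)}.\end{cases}
\end{align*}
A triggered test requests the next $\ell_s'$ slots. It \emph{confirms} at the end of these slots if the sum of $\Lambda_i^{(s)}$ over them is at least $(\beta-1+\lambda)\log n$. All tests use the symbols actually sent. Given the message, the thresholds are constants, and in both cases
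\begin{align}
\sum_je^{-a_{j,s}}\le\omega.\label{eq:omega}
\end{align}

\noindent\textbf{Quickest change detection.} The alarm time $N$ is the first time at which a test confirms or the total number of triggers exceeds $B$.

\noindent\textbf{Encoding at transmitter.} Slot $i$ is a \emph{probing slot} if some test has requested it and $N\ge i$. In every other slot, $X_i=c_i$. There are at most $r$ probing slots, whatever the echo.

The probing slots are grouped, in order of occurrence, into frames of $\eta^2|\Xc|$ slots. The first $\eta|\Xc|$ slots of a frame are pilots and carry each letter $\eta$ times. From their echoes the transmitter computes the maximum likelihood estimate $\hat s\in\Sc$. The rest of the frame carries a letter that maximizes $d_{\hat s}$.

\noindent\textbf{Message decoding at receiver.} Let $\bar\imath=-\log\min_{\yt}Q_*(\yt)$, which is a positive upper bound on $\imath$, and let
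\begin{align*}
\tau=\log|\Mc|+r\bar\imath+(2r+1)\log(n+1).
\end{align*}
The decoder looks for a unique $m$ such that $\sum_{i\notin\Jc}\imath(c_i(m);\Yt_i)\ge\tau$ for some set $\Jc$ of at most $r$ slots. It is not told where the probing slots are.

\subsection{Communication probability of error analysis}
Let $\bar Y^n$ be the output that the unmodified codeword would produce, coupled so that $\bar Y_i=\Yt_i$ outside the probing slots. Deleting the probing slots from a sum of information densities lowers it by at most $r\bar\imath$. A decoding error therefore implies one of the events
\begin{align*}
\mathcal E_1&=\Big\{\sum_{i=1}^n\imath(c_i(M);\bar Y_i)<\tau+r\bar\imath\Big\},\\
\mathcal E_2&=\Big\{\sum_{i\notin\Jc}\imath(c_i(m);\bar Y_i)\ge\tau-r\bar\imath\ \text{ for some }m\ne M\text{ and }|\Jc|\le2r\Big\}.
\end{align*}
Neither event involves the echo, $\nu$ or $s$.

Since $\sum_xP_*(x)e^{\imath(x;\yt)}=1$ for every $\yt$, the Markov inequality and the union bound give, on average over the codebook,
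\begin{align*}
\P(\mathcal E_2)\le2|\Mc|(n+1)^{2r}e^{-\tau+r\bar\imath}\le2/n.
\end{align*}
Take the largest $|\Mc|$ for which $\tau+r\bar\imath\le L_n-\log n$. Then $G_n=O(r\log n)\le n^{\lambda+o(1)}$.

The sum in $\mathcal E_1$ has independent bounded terms, mean $nC$, and standard deviation $\sqrt{nV}+O(1)$. In the deterministic case this holds conditionally on the codeword, by \eqref{eq:good2}. The Berry--Esseen theorem gives $\P(\mathcal E_1)\le\epsilon-\Omega(\log n/\sqrt n)$. Hence $\P(\mathcal E_1\cup\mathcal E_2)\le\epsilon$ for large $n$. In the deterministic case we fix a codebook with this property. In both cases $P_e^{(n)}\le\epsilon$.

\subsection{QCD analysis}

\begin{lemma}\label{lem:far}
For all large $n$, $\FAR(N)\le\alpha$.
\end{lemma}
\begin{IEEEproof}
Condition on $M=m$, and let the tests be evaluated also after time $N$. Under $\P_\infty$, $\exp(\Lambda_i^{(s)})$ has conditional mean one however $X_i$ is chosen. So test $(j,s)$ triggers with probability at most $e^{-a_{j,s}}$ given $\Fc_{j-1}$. Once triggered, it confirms with conditional probability at most $n^{1-\beta-\lambda}$. By \eqref{eq:omega}, the probability that some test confirms is at most $4|\Sc|^2n^{1-\beta-\delta}$.

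Fix $s$ and a residue class of $j$ modulo $\ell_s$, and let $K$ count the triggers in this class. The first stages of these tests are disjoint, so successive conditioning gives
\begin{align*}
\E_\infty[e^K]\le\prod_j\big(1+(e-1)e^{-a_{j,s}}\big)\le e^{2\omega}.
\end{align*}
Thus $K>2\omega+\log^2n$ with probability at most $e^{-\log^2n}$. There are $\sum_s\ell_s$ classes, and therefore
\begin{align*}
\P_\infty(N\le n\mid M=m)\le4|\Sc|^2n^{1-\beta-\delta}+e^{-\log^2n}\sum_s\ell_s\le n\alpha
\end{align*}
for large $n$.
\end{IEEEproof}

\begin{lemma}\label{lem:delay}
For every $s\in\Sc$, $\WADD(N,s)\le(1+o(1))T_s$.
\end{lemma}
\begin{IEEEproof}
We show that
\begin{align}
\P_\nu^{(s)}(N\ge j+T_s\mid\Fc_{j-1})=o(1),\label{eq:onewindow}
\end{align}
uniformly in $\nu$, in $j\ge\nu$ and in the history. Since $N\le n+1$, we may assume $j\le n-T_s+1$. All probabilities below are conditional on $\Fc_{j-1}$.

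Consider a frame that starts at time $j$ or later. By the Bhattacharyya bound, the probability that its pilots are completed and give $\hat s\ne s$ is at most $|\Sc|\rho^\eta$, where $\rho<1$ is a constant by Assumption~\ref{as:echo}. At most one frame is in progress at time $j$. The expected number of probing slots in $[j:j+T_s-1]$ with $d_s(X_i)<D_s^*$ is therefore at most
\begin{align*}
\eta^2|\Xc|+\Big(\frac{T_s}{\eta^2|\Xc|}+1\Big)\big(\eta|\Xc|+\eta^2|\Xc||\Sc|\rho^\eta\big)=o(\log n).
\end{align*}
Also, the terms $\Lambda_i^{(s)}-d_s(X_i)$, $i\ge j$, are bounded martingale differences. In the randomized case, $c_j^n$ is i.i.d.\ $P_*$ and independent of $\Fc_{j-1}$. By the Markov and Chebyshev inequalities, the following hold with probability $1-o(1)$:
\begin{itemize}
\item the sum of $D_s^*-d_s(X_i)$ over the probing slots in $[j:j+T_s-1]$ is at most $\frac\delta4\log n$;
\item the sum of $\Lambda_i^{(s)}-d_s(X_i)$ over each stage of test $(j,s)$ is at least $-\frac\delta4\log n$;
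\item in the randomized case, $d_s(c_j^{j+\ell_s-1})\ge\ell_sD_s(0)-\frac\delta4\log n$.
\end{itemize}
Since $D_s^*\ge d_s(c_i)$, the first-stage sum is then at least $d_s(c_j^{j+\ell_s-1})-\frac\delta2\log n\ge a_{j,s}$, so the test triggers. Unless an alarm comes earlier, all of its second-stage slots are probing slots. The second-stage sum is then at least $\ell_s'D_s^*-\frac\delta2\log n$, so the test confirms. This proves \eqref{eq:onewindow}.

Applying \eqref{eq:onewindow} at $j=\nu,\nu+T_s,\nu+2T_s,\dots$ bounds the conditional mean delay by $T_s/(1-o(1))$.
\end{IEEEproof}

Finally, $T_s/|\log\alpha|\to1/\Delta_s(\kappa)+O(\delta)$. Since $\delta$ is arbitrary and the regions are closed, the inner bounds of Thms.~\ref{thm:rand} and \ref{thm:det} follow.

\section{Numerical Example}

We evaluate the theorems on the binary example of \cite[Sec.~V-A]{LS}. The data channel is a $Z$-channel with $W(0|0)=1$ and $W(0|1)=0.2$, so $P_*(1)\approx0.4357$ and $Q_*(1)\approx0.3485$. The base echo channel is binary symmetric with crossover probability $0.1$. State $1$ raises the crossover probability of input $1$ to $0.3$, and state $2$ does the same for input $0$. Thus $d_1(1)=d_2(0)\approx0.1537$ nats and $d_1(0)=d_2(1)=0$.

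For $s=1$, the solution of $Wv=e^{-d_s}$ is $v\approx(1,0.8220)$, which satisfies \eqref{eq:adm} because $0\le v\le1$. For $s=2$, it is $v\approx(0.8576,1.0356)$, and the sum in \eqref{eq:adm} is about $-0.073$. So $\kappa=1$ is admissible for both states, and both regions are known exactly. Tab.~\ref{tab:ex} lists the optimal speeds. Its first numerical column equals the speeds of \cite{LS} at capacity.

\begin{table}[h]
\centering
\begin{tabular}{c|cc|cc|c}
&\multicolumn{2}{c|}{$\lambda=0$}&\multicolumn{2}{c|}{$\lambda=1/2$}&$\lambda\to1$\\
&randomized&deterministic&randomized&deterministic&both\\\hline
$s=1$&0.0669&0.0641&0.0933&0.0904&0.1537\\
$s=2$&0.0867&0.0838&0.1109&0.1085&0.1537
\end{tabular}
\caption{Optimal detection speeds in nats per symbol for $\beta=1$. The rate tends to $C$ in every column.}
\label{tab:ex}
\end{table}

\section{Discussion}

For the channels considered here, detection speed trades against the exponent of the backoff from the normal approximation, while the rate stays at capacity. For $\beta=1$ and shared randomness, the speed of \cite{LS} and the sensing-only speed are the two ends of this tradeoff.

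Some questions remain. When $\kappa=1$ is not admissible, Thm.~\ref{thm:det} gives only bounds. The converses use reliability only under $\P_\infty$, so they also hold for a state-dependent data channel with $W$ taken as its base-state law; we have not proved matching achievability in that case. The delays are determined only up to $o(\log n)$.

\appendices

\section{Proof of the Converse Parts of Theorems \ref{thm:rand} and \ref{thm:det}}\label{app:conv}

Fix $s$. Let $\kappa=0$ for randomized codes, and let $\kappa$ be admissible for $s$ for deterministic codes. Write $d=d_s$, $D=D_s(\kappa)$ and $D^*=D_s^*$. For a sequence of codes meeting the error, false alarm and backoff constraints, we prove
\begin{align}
\liminf_{n\to\infty}\frac{\WADD(N,s)}{|\log\alpha|}\ge\frac1{\Delta_s(\kappa)}.\label{eq:goal}
\end{align}
Passing to a subsequence that attains the limit inferior, we may assume $\WADD(N,s)=O(\log n)$. Fix $0<\delta<(1-\lambda)/6$ and put
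\begin{align*}
T=\left\lceil\frac{\WADD(N,s)}{1-\delta}\right\rceil,\qquad
\ell=\min\left\{T,\left\lfloor\frac{(1-\lambda-6\delta)\log n}{D}\right\rfloor\right\},\qquad k=\lfloor n/T\rfloor.
\end{align*}
For large $n$ we have $\ell\ge1$, and
\begin{align}
ne^{-\ell D}\ge n^{\lambda+6\delta}.\label{eq:ell}
\end{align}
For $j\in[1:k]$, \emph{window} $j$ consists of the $T$ slots starting at $\nu_j=(j-1)T+1$. Its \emph{head} consists of the first $\ell$ of them. Let $Z_j=d(X_{\nu_j}^{\nu_j+\ell-1})$.

\subsection{Predicting the input}
Let $\hat X_i$ be a most likely value of $X_i$ given $(M,U^i,X^{i-1})$ under $\P_\infty$, chosen by a fixed rule. A \emph{mistake} occurs at time $i$ if $X_i\ne\hat X_i$. Since $U_{i+1}^n$ is independent of $(M,U^i,X^i)$,
\begin{align*}
\P_\infty(X^n\mid M,U^n)=\prod_{i=1}^n\P_\infty(X_i\mid M,U^i,X^{i-1}).
\end{align*}
Each mistake contributes a factor of at most $1/2$. On the event \eqref{eq:regular}, there are thus at most $2n^{\lambda+2\delta}$ mistakes.

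The \emph{planned head} $j$ is obtained by running the predictor from $X^{\nu_j-1}$ for $\ell$ steps, feeding it its own predictions. Let $\bar Z_j$ be the sum of $d$ over the planned head. If head $j$ has no mistake, then $\bar Z_j=Z_j$. Moreover, $\bar Z_j$ is a function of $(M,X^{\nu_j-1},U^{\nu_j+\ell-1})$. Its law given $\Fc_{\nu_j-1}$ is therefore the same under $\P_\infty$ and $\P_{\nu_j}^{(s)}$. For deterministic codes, it is $\Fc_{\nu_j-1}$-measurable. Define
\begin{align*}
\xi_j=\P_\infty(\text{head $j$ has a mistake}\mid\Fc_{\nu_j-1}),\qquad
\phi_j=\P_\infty(\nu_j\le N<\nu_j+T\mid\Fc_{\nu_j-1}).
\end{align*}

\begin{lemma}\label{lem:window}
For all large $n$, all $j$ and every $\Fc_{\nu_j-1}$-measurable $z$, on the event $\{N\ge\nu_j\}$,
\begin{align*}
\frac\delta2\le\P_\infty(\bar Z_j>z\mid\Fc_{\nu_j-1})+n^\delta e^z\big(\xi_j+e^{(T-\ell)D^*}\phi_j\big).
\end{align*}
\end{lemma}
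\begin{IEEEproof}
Work under $\P_{\nu_j}^{(s)}$, conditionally on $\Fc_{\nu_j-1}$. By the Markov inequality and the choice of $T$, the alarm falls in window $j$ with probability at least $\delta$. Let $S_i=\sum_{l=\nu_j}^i\Lambda_l^{(s)}$. By Kolmogorov's inequality for martingales, the event
\begin{align*}
\mathcal E=\big\{S_i\le d(X_{\nu_j}^i)+\delta\log n\text{ for all $i$ in window }j\big\}
\end{align*}
fails with probability $O(T/\log^2n)\le\delta/2$. We split $\mathcal E\cap\{\bar Z_j\le z\}$ into two parts.

Suppose the first mistake in the head occurs at time $i$. The earlier inputs of the head are as planned and $d\ge0$, so $S_{i-1}\le z+\delta\log n$. The event that the first mistake occurs at $i$ is determined by $(M,U^i,Y^{i-1})$. On these variables, the likelihood ratio with respect to $\P_\infty$ is $e^{S_{i-1}}$. Summing over $i$, this part has probability at most $n^\delta e^z\xi_j$.

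If the head has no mistake, then $S_{\nu_j+T-1}\le z+(T-\ell)D^*+\delta\log n$. By the same change of measure, the probability of this part together with an alarm in the window is at most $n^\delta e^{z+(T-\ell)D^*}\phi_j$. Adding the probabilities of $\mathcal E^c$ and $\{\bar Z_j>z\}$ proves the claim.
\end{IEEEproof}

\subsection{Choice of the set $\Kc$}
For randomized codes, let $z_0=\ell D+\delta\log n$ and
\begin{align*}
\Kc=\big\{\mu:\mu\{x^\ell:d(x^\ell)>z_0\}\ge\delta/10\big\}.
\end{align*}
By linear independence, there is a function $g$ with $Wg=d$. Its mean under $Q_*$ is $D$. Consider the event $\sum_{i=1}^\ell g(\Yt_i)>z_0-\frac\delta2\log n$. By Chebyshev's inequality, it has probability $O(1/\log n)$ under $Q_*^\ell$, and at least $\delta/10-O(1/\log n)$ under $\mu W^\ell$ for every $\mu\in\Kc$. The Hellinger distance is thus bounded away from zero, and \eqref{eq:far} holds for large $n$.

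For deterministic codes, take $v$ as in \eqref{eq:adm}. Then $Q_\circ=e^{\kappa D}Q_*v$ is a pmf under which $\log v$ has nonpositive mean. Consequently
\begin{align*}
c_0:=\inf_{l\ge1}Q_\circ^l\Big(\prod_{i=1}^lv(\Yt_i)\le1\Big)>0,
\end{align*}
because each term is positive and their limit inferior is at least $1/2$ by the central limit theorem. Put
\begin{align*}
\Kc=\big\{\mu:\E_\mu[e^{-\kappa d(X^\ell)}]\le\tfrac{c_0}4e^{-\kappa\ell D}\big\},\qquad
f(\yt^\ell)=\min\Big\{1,\prod_{i=1}^\ell v(\yt_i)\Big\}.
\end{align*}
The mean of $f$ under $Q_*^\ell$ is at least $c_0e^{-\kappa\ell D}$. For $\mu\in\Kc$, its mean under $\mu W^\ell$ is at most $\E_\mu[e^{-\kappa d(X^\ell)}]\le\frac{c_0}4e^{-\kappa\ell D}$. Since $0\le f\le1$, the triangle inequality gives
\begin{align*}
H(\mu W^\ell,Q_*^\ell)\ge\Big\|\sqrt{f\,Q_*^\ell}-\sqrt{f\,\mu W^\ell}\Big\|_2\ge\tfrac12\sqrt{c_0e^{-\kappa\ell D}}.
\end{align*}
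By $\kappa\le1$ and \eqref{eq:ell}, condition \eqref{eq:far} again holds for large $n$.

\subsection{Summing over the windows}
Let $A_j\in\Fc_{jT}$ be events, and let $q_j=\P_\infty(A_j\mid\Fc_{\nu_j-1})$. Successive conditioning shows that $\exp\big(\sum_j[(1-e^{-1})q_j-\one_{A_j}]\big)$ has mean at most one. So, with probability at least $1-1/n$,
\begin{align}
\sum_jq_j\le2\sum_j\one_{A_j}+2\log n.\label{eq:comp}
\end{align}
We use \eqref{eq:comp} for $A_j=\{\text{head $j$ has a mistake}\}$ and, in the randomized case, also for $A_j=\{\bar Z_j>z_0\}$. In addition, $\E_\infty[\sum_j\phi_j]\le\P_\infty(N\le n)\le n\alpha\to0$.

By Thm.~\ref{thm:structure} and $\epsilon<1$, for large $n$ there is an outcome of positive probability on which \eqref{eq:regular} and these instances of \eqref{eq:comp} hold, $N=n+1$, and $\sum_j\phi_j\le n^{1+\delta}\alpha$. Fix this outcome. Lem.~\ref{lem:window} applies to all of its windows, and $\sum_j\xi_j\le6n^{\lambda+2\delta}$. Write
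\begin{align*}
\Sigma=\sum_j\big(\xi_j+e^{(T-\ell)D^*}\phi_j\big).
\end{align*}

\emph{Randomized codes.} Since $\hat\mu\notin\Kc$, at most $\delta k/10+2n^{\lambda+2\delta}$ windows have $\bar Z_j>z_0$. By \eqref{eq:comp}, $\sum_j\P_\infty(\bar Z_j>z_0\mid\Fc_{\nu_j-1})\le\delta k/4$ for large $n$. Summing Lem.~\ref{lem:window} with $z=z_0$ yields
\begin{align*}
\delta k/4\le n^{2\delta}e^{\ell D}\,\Sigma.
\end{align*}

\emph{Deterministic codes.} Since $\hat\mu\notin\Kc$, Jensen's inequality gives
\begin{align*}
\frac1k\sum_je^{-Z_j}\ge\Big(\frac1k\sum_je^{-\kappa Z_j}\Big)^{1/\kappa}\ge(c_0/4)^{1/\kappa}e^{-\ell D}.
\end{align*}
Replacing each $Z_j$ by $\bar Z_j$ changes $\sum_je^{-Z_j}$ by at most $2n^{\lambda+2\delta}$, which is $o(ke^{-\ell D})$ by \eqref{eq:ell}. Apply Lem.~\ref{lem:window} with $z=\bar Z_j$, multiply by $e^{-\bar Z_j}$, and sum over $j$. This yields
\begin{align*}
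\tfrac\delta4(c_0/4)^{1/\kappa}ke^{-\ell D}\le n^\delta\,\Sigma.
\end{align*}

In both cases $k=\Omega(n/\log n)$, so for large $n$
\begin{align*}
ne^{-\ell D}\le n^{3\delta}\,\Sigma\le6n^{\lambda+5\delta}+n^{1+4\delta}\alpha\,e^{(T-\ell)D^*}.
\end{align*}
By \eqref{eq:ell}, the first term on the right is at most half of the left side. Hence
\begin{align*}
\ell D+(T-\ell)D^*\ge|\log\alpha|-5\delta\log n.
\end{align*}
This excludes $\ell=T$, because $\ell D\le(1-6\delta)\log n$ and $|\log\alpha|\ge\log n$. So $\ell=\lfloor(1-\lambda-6\delta)\log n/D\rfloor$, and
\begin{align*}
\liminf_{n\to\infty}\frac T{\log n}\ge\frac{1-\lambda-6\delta}{D}+\frac{\beta-1+\lambda+\delta}{D^*}.
\end{align*}
Letting $\delta\to0$ proves \eqref{eq:goal}.\hfill\IEEEQED

\section{Proof of Theorem \ref{thm:structure}}\label{app:structure}

We need two lemmas. The first shows that randomness in the input is visible at the output.

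\begin{lemma}\label{lem:random}
Let $W$ have distinct rows. Let $X^n\sim P$ be arbitrary, let $\Yt^n$ be its output through $W^n$, and let $R=PW^n$. There is a constant $c>0$, depending only on $W$, such that for all $n\ge2$, $h\ge1$ and $t\in\mathbb R$,
\begin{align*}
\P\big(P(X^n)<e^{-h},\ W^n(\Yt^n|X^n)\le e^tR(\Yt^n)\big)\le\exp\Big(\frac t2-\frac{c(h-1)}{\log n}\Big).
\end{align*}
\end{lemma}
\begin{IEEEproof}
In this proof $x,x',y$ denote sequences of length $n$. Let $\mathcal A=\{x:P(x)<e^{-h}\}$. For $R(y)>0$, let $\mathcal A_y=\{x\in\mathcal A:W^n(y|x)\le e^tR(y)\}$. The probability in question is $p=\sum_y\sum_{x\in\mathcal A_y}P(x)W^n(y|x)$. Choose $\zeta\in[1/2,1)$ at least as large as the Bhattacharyya coefficient of any two distinct rows of $W$. By the Cauchy--Schwarz inequality,
\begin{align*}
p^2&\le\sum_y\ \sum_{x,x'\in\mathcal A_y}P(x)P(x')\frac{W^n(y|x)W^n(y|x')}{R(y)}\\
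&\le e^t\sum_{x,x'\in\mathcal A}P(x)P(x')\sum_y\sqrt{W^n(y|x)W^n(y|x')}\\
&\le e^t\sum_{x,x'\in\mathcal A}P(x)P(x')\zeta^{d_H(x,x')},
\end{align*}
where $d_H$ is the Hamming distance. Let $q=\log(n|\Xc|)/\log(1/\zeta)\ge1$, so that $|\Xc|\zeta^q=1/n$. For each $x$, Jensen's inequality gives
\begin{align*}
\Big(\sum_{x'\in\mathcal A}P(x')\zeta^{d_H(x,x')}\Big)^q\le\sum_{x'\in\mathcal A}P(x')\zeta^{qd_H(x,x')}\le e^{-h}(1+|\Xc|\zeta^q)^n\le e^{1-h}.
\end{align*}
Thus $p^2\le\exp(t-(h-1)/q)$, and $q=O(\log n)$.
\end{IEEEproof}

The second is the Le Cam--Birg\'e test \cite{LeCam}. We include its short proof.

\begin{lemma}\label{lem:test}
Let $Q$ be a positive pmf on output words of length $\ell$. Let $\Kc$ be closed and convex, with $H^2(\mu W^\ell,Q)\ge\sigma$ for all $\mu\in\Kc$. Then there is a set $\Tc$ of $k$-tuples of output words with two properties. First, $Q^k(\Tc)\le e^{-k\sigma/2}$. Second, for any $k$ input words whose empirical distribution lies in $\Kc$, the outputs fall outside $\Tc$ with probability at most $e^{-k\sigma/2}$.
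\end{lemma}
\begin{IEEEproof}
If $\Kc$ is empty, take $\Tc=\emptyset$. Otherwise let $R$ maximize $\sum\sqrt{RQ}$ over $\{\mu W^\ell:\mu\in\Kc\}$. The maximum $b$ satisfies $b\le1-\sigma/2$. For $\mu\in\Kc$, the one-sided derivative at $R$ in the direction of $\mu W^\ell$ is nonpositive. This forces $\mu W^\ell\ll R$ and $\sum\mu W^\ell\sqrt{Q/R}\le b$.

Let $\Tc=\{R^k\ge Q^k\}$. Then $Q^k(\Tc)\le b^k$. For input words $x_1,\dots,x_k$ with empirical distribution $\mu\in\Kc$, the Markov inequality and the AM--GM inequality bound the probability of $\Tc^c$ by
\begin{align*}
\prod_{j=1}^k\sum_yW^\ell(y|x_j)\sqrt{Q(y)/R(y)}\le\Big(\sum\mu W^\ell\sqrt{Q/R}\Big)^k\le b^k.
\end{align*}
\end{IEEEproof}

We now prove the theorem. All probabilities are under $\P_\infty$, and $n$ is large. The encoder does not observe the receiver's noise, so given $(M,U^n,X^n)$ the output has law $W^n(\cdot|X^n)$. Let $t=n^{\lambda+\delta}$, let $\pi$ be the type of $X^n$, and let $\varrho=\|\pi-P_*\|_1$. Define
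\begin{align*}
\Bc_1=\{-\log\P_\infty(X^n\mid M,U^n)>n^{\lambda+2\delta}\},\qquad
\Bc_2=\{n\varrho^2\le t,\ \hat\mu\in\Kc\},\qquad\Bc_3=\{n\varrho^2>t\}.
\end{align*}
Their union $\Bc$ is determined by $(M,U^n,X^n)$. It suffices to show that $\P(\Bc)\le\epsilon+o(1)$.

\emph{Step 1: an auxiliary output measure.} For a pmf $P$ on $\Xc$, put $Q_P=(PW+Q_*)/2$. If $P$ is a type with $n\|P-P_*\|_1^2\le t$, then
\begin{align*}
H^2(Q_P^\ell,Q_*^\ell)\le\ell H^2(Q_P,Q_*)=O(\ell t/n)=o(n^{\lambda+2\delta-1}).
\end{align*}
By \eqref{eq:far} and the triangle inequality, Lem.~\ref{lem:test} applies with $Q=Q_P^\ell$ and $\sigma=n^{\lambda+2\delta-1}/4$. Here $k\sigma/2\ge t$. Applying the test to the outputs of the $k$ words gives a set $\Tc_P$ of length-$n$ sequences for which both error probabilities are at most $e^{-t}$. For all other types, let $\Tc_P=\emptyset$. The measure
\begin{align*}
\bar Q(\yt^n)=\frac1{2(n+1)^{|\Xc|}}\sum_{\text{types }P}Q_P^n(\yt^n)\big(1+e^t\one\{\yt^n\in\Tc_P\}\big)
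\end{align*}
has total mass at most one.

\emph{Step 2: the information-spectrum bound.} Let $R(\yt^n)=\P(\Yt^n=\yt^n\mid M,U^n)$. For each value of $U^n$ the decoding sets are disjoint. So the probability of decoding correctly while $R(\Yt^n)\le|\Mc|\bar Q(\Yt^n)/n$ is at most $1/n$. Hence
\begin{align}
\P\Big(\log\frac{R(\Yt^n)}{\bar Q(\Yt^n)}\le\log|\Mc|-\log n\Big)\le\epsilon+\frac1n.\label{eq:vh}
\end{align}
Put
\begin{align*}
A_1=\log\frac{W^n(\Yt^n|X^n)}{Q_\pi^n(\Yt^n)},\qquad A_2=\log\frac{W^n(\Yt^n|X^n)}{R(\Yt^n)}.
\end{align*}
Keeping only the term $P=\pi$ in $\bar Q$, we get
\begin{align*}
\log\frac{R(\Yt^n)}{\bar Q(\Yt^n)}\le A_1-A_2-t\,\one\{\Yt^n\in\Tc_\pi\}+O(\log n).
\end{align*}
Each of the following events has probability at most $1/n$:
\begin{itemize}
\item $\{A_2<-\log n\}$, because $\E[e^{-A_2}]\le1$;
\item $\Bc_1\cap\{A_2\le t\}$, by Lem.~\ref{lem:random} applied conditionally on $(M,U^n)$ with $h=n^{\lambda+2\delta}$;
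\item $\Bc_2\cap\{\Yt^n\notin\Tc_\pi\}$, by Step 1.
\end{itemize}
Combining these with \eqref{eq:vh} gives
\begin{align}
\P\big(A_1\le L_n-G'+t\,\one_{\Bc_1\cup\Bc_2}\big)\le\epsilon+4/n,\label{eq:penalty}
\end{align}
for a deterministic $G'=G_n+O(\log n)$ with $\log n\le G'=o(t)$.

\emph{Step 3: normal approximation.} Condition on $(M,U^n,X^n)$. Since $Q_\pi\ge Q_*/2$, $A_1$ is a sum of $n$ independent, uniformly bounded terms. Its mean divided by $n$ is
\begin{align*}
I(\pi,W)+D(\pi W\|Q_\pi)&\stackrel{(a)}{\le}I(\pi,W)+\tfrac12D(\pi W\|Q_*)\\
&\stackrel{(b)}{\le}C-\tfrac12D(\pi W\|Q_*)\stackrel{(c)}{\le}C-c_1\varrho^2.
\end{align*}
Here $(a)$ is by convexity, $(b)$ uses $I(\pi,W)+D(\pi W\|Q_*)\le C$, and $(c)$ follows from Pinsker's inequality and the linear independence of the rows. The $c_i$ denote positive constants. The variance of $A_1$ is $nV(\pi)$, where $V(\cdot)$ is Lipschitz and $V(P_*)=V$. Choose $\varrho_0>0$ such that $V/2\le V(\pi)\le2V$ whenever $\varrho\le\varrho_0$.

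If $\varrho>\varrho_0$, then the event in \eqref{eq:penalty} has conditional probability $1-O(1/n)$, by Chebyshev's inequality and $G'=o(n)$. If $\varrho\le\varrho_0$, let $a=\Phi^{-1}(\epsilon)$. The standardized threshold in \eqref{eq:penalty} is then at least
\begin{align*}
a+\frac{c_1n\varrho^2-c_2\sqrt n\,\varrho+t\,\one_{\Bc_1\cup\Bc_2}-G'}{\sqrt{nV(\pi)}}.
\end{align*}
We have $c_1n\varrho^2-c_2\sqrt n\,\varrho\ge c_1n\varrho^2/2-O(1)$. The numerator is therefore at least a positive constant times $t$ on $\Bc$, and at least $-2G'$ off $\Bc$. The Berry--Esseen theorem and \eqref{eq:penalty} now give
\begin{align*}
\P(\Bc)\,\Phi\Big(a+\frac{c_3t}{\sqrt n}\Big)+(1-\P(\Bc))\,\Phi\Big(a-\frac{c_4G'}{\sqrt n}\Big)\le\epsilon+O(n^{-1/2}).
\end{align*}

If $\lambda+\delta>1/2$, the first $\Phi$ tends to one, so $\P(\Bc)\le\epsilon+o(1)$. Otherwise $t\le\sqrt n$. The first $\Phi$ is then at least $\epsilon+c_5t/\sqrt n$, and the second is at least $\epsilon-c_4G'/\sqrt n$. It follows that $\P(\Bc)=O(G'/t)=o(1)$. This proves the theorem.\hfill\IEEEQED

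\end{document}
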